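\documentclass[twoside,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3.2cm]{geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Len}{\mathcal{L}}
\newcommand{\Rem}{\mathcal{R}}
\newcommand{\Haus}{\mathcal{H}}
\newcommand{\dif}{\,\mathrm{d}}
\newcommand{\kreg}{\kappa_{\mathrm{reg}}}
\newcommand{\kcut}{\kappa_{\mathrm{cut}}}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\Cut}{Cut}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator*{\avg}{avg}

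\title{Expected distance on curved random manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A generative model with $n$ independent output coordinates induces a random metric on its latent space, which in practice is replaced by its expectation. Eklund and Hauberg showed that this changes the expected length of a fixed curve by a relative error $O(1/n)$. We bound the error in the expected \emph{distance}, where the shortest curve is itself random, with no assumption of Gaussianity, stationarity or generic geometry. Upper and lower bounds at every pair of points are given by one geometric quantity. The rate $1/n$ survives on average over the end point, and we compute the exact constant, part of which is carried by the cut locus. The worst-case rate is $n^{-1/2}$ as soon as there is a cut locus. This is the case for Gaussian process latent variable models with a radial basis function kernel unless their limiting expected metric is flat.
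\end{abstract}

\section{Introduction}\label{sec:intro}

Euclidean distances in the latent space of a generative model depend on an arbitrary choice of coordinates. The usual remedy is to measure curves after mapping them to the data space $\RR^n$. For a stochastic model this produces a random metric $M$, and there are three natural ways to turn it into a deterministic distance:
\begin{itemize}
\item \textbf{Average the metric:} use the distance $\rho_G$ of $G=\E(M)$, as in \cite{LHTV14,AHH18}.
\item \textbf{Average the length:} minimize expected length over deterministic curves.
\item \textbf{Average the distance:} find the distance $\rho_M$ on each sample manifold and take $\E(\rho_M)$.
\end{itemize}
The first is the one that is usually computed. The last is the model's mean prediction of distance along the data manifold. We ask how far apart they are.

\textbf{Fixed curves} are well understood. Eklund and Hauberg \cite[Prop.~4.6]{EH19} consider independent coordinates whose derivatives have uniformly bounded moments. They prove that the length $L_n$ of a curve in the expected metric and its expected length $l_n$ satisfy
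\begin{equation}\label{eq:EH}
0\le \frac{L_n-l_n}{L_n}\le \frac Cn
\end{equation}
for large $n$, with an explicit $C$. Pouplin, Eklund, Ek and Hauberg \cite{PEEH23} identify expected length as a Finsler length and, for Gaussian processes, obtain the same rate for norms, energies and volumes. These results compare the first two items above. They give no lower bound for the third, because the shortest curve adapts to the noise (see Ex.~\ref{ex:strips}).

\textbf{Random minimizers} have been studied from other angles. Krishnan, Taylor and Adler \cite{KTA17} prove that the metric induced by i.i.d.\ Gaussian coordinates, and with it the distance, converges almost surely. In seismology, the gain from letting a ray adapt to a weakly random medium is called the velocity shift and is computed by perturbing a reference ray \cite{RMS93}. In stochastic programming, the bias of an empirical minimum is known to be typically of order $1/n$ for a unique nondegenerate minimizer and $n^{-1/2}$ for several minimizers \cite[Ch.~5]{SDR09}. On a curved manifold these cases occur side by side, together with degenerate ones, and the expansions are not uniform in the end points.

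\textbf{In this paper} we extend (\ref{eq:EH}) from curves to distances, assuming moment bounds on higher derivatives as well. Let $e_n(x,y)=1-\E(\rho_M(x,y))/\rho_G(x,y)$. This is the quantity in (\ref{eq:EH}) when the latent space is one-dimensional, and in any dimension it dominates that quantity for a shortest curve of $G$. Let $\theta_n(x,y;s)$ measure how much the shortest curves of $G$ from $x$ can change when $y$ moves by $s|x-y|$. Our main result (Theorem~\ref{thm:main}) states that on bounded sets, for all $n$ and any fixed $q>0$,
\[
\frac{c}{\sqrt n}\,\theta_n\Big(x,y;\frac c{\sqrt n}\Big)\le e_n(x,y)\le \frac C{\sqrt n}\,\sup_{\lambda\ge1}\lambda^{-q}\,\theta_n\Big(x,y;\frac\lambda{\sqrt n}\Big),
\qquad \int e_n(x,y)\dif y\le \frac Cn .
\]
The lower bound requires the noise to have full support. It shows that the rate $1/n$ fails at every cut point and that the worst-case rate is then $n^{-1/2}$ (Propositions~\ref{prop:pair} and~\ref{prop:worst}). The integral bound shows that $1/n$ is nevertheless correct on average, however degenerate the cut locus is. We also find the limit of $n$ times the error (Theorem~\ref{thm:limit}). It has three terms, of which the correction in \cite{EH19} is the first.

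Sec.~\ref{sec:det} contains the deterministic geometry and Sec.~\ref{sec:stoch} a bound for arbitrary random metrics. The main results are in Sec.~\ref{sec:rates}, and Sec.~\ref{sec:gp} applies them to Gaussian process latent variable models.

\section{Riemannian distances}\label{sec:det}

The latent space is $\RR^d$ with Euclidean norm $|\cdot|$. We write $B(z,a)$ for closed Euclidean balls and $B_a=B(0,a)$. For a continuous field $M$ of symmetric matrices and a Lipschitz curve $\gamma:[0,1]\to\RR^d$, the energy
\[
\En_M(\gamma)=\frac12\int_0^1\dot\gamma^TM(\gamma)\dot\gamma\dif t
\]
is linear in $M$. If $M$ is positive semidefinite, we also have the length $\Len_M(\gamma)=\int_0^1(\dot\gamma^TM\dot\gamma)^{1/2}\dif t$ and its infimum $\rho_M(x,y)$ over curves from $x$ to $y$. An \emph{$M$-segment} is a shortest curve parametrized on $[0,1]$ with constant speed. Every curve from $x$ to $y$ has $\En_M(\gamma)\ge\frac12\rho_M(x,y)^2$, with equality for segments.

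\textbf{The cut locus.} Let $G$ be a smooth complete metric. A point $y$ belongs to the closed set $\Cut(x)$ if at least two segments join $x$ to $y$, or if $y$ is conjugate to $x$ along a segment. Outside $\Cut(x)$ the segment depends smoothly on $y$. We call $y$ a \emph{cleave point} if there are exactly two segments and $y$ is conjugate along neither. The following known fact \cite{He87,BL97} (see also \cite{IT98}) is needed only for Theorem~\ref{thm:limit}.

\begin{proposition}\label{prop:cleave}
On a smooth complete Riemannian manifold of dimension $d$, the points of $\Cut(x)$ that are not cleave points form a set of $(d-1)$-dimensional Hausdorff measure zero.
\end{proposition}

\textbf{Standing bounds.} Fix $R\ge1$, $0<b\le b_1$ and $b_2$, and put $B=B_{30Rb_1/b}$. In this section and the next, $G$ is a smooth metric with
\begin{equation}\label{eq:bounds}
G\ge b^2\Id\ \text{ on }\RR^d,\qquad G\le b_1^2\Id\ \text{ on }B_{4R},\qquad \|G\|_{C^2(B)}\le b_2 .
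\end{equation}
Positive constants $c,C$ depend only on $d,R,b,b_1,b_2$ and may change from line to line. The symbol $\asymp$ means equality up to positive constant factors.

Let $M$ be a positive semidefinite $C^1$ field with $G/2\le M\le 2G$ on $B$, and let $x\in B_R$, $y\in B_{4R}$. A curve from $x$ whose $M$-length does not exceed that of the straight line to $y$ has Euclidean length at most $2b_1|x-y|/b$. Hence $M$-segments from $x$ to $y$ exist, lie in $B_{11Rb_1/b}$ and satisfy $|\dot\gamma|\le C|x-y|$, and $\rho_M(x,y)\asymp|x-y|$. A segment and its \emph{momentum} $p=M(\gamma)\dot\gamma$ solve the Euler--Lagrange equations
\begin{equation}\label{eq:ode}
\dot\gamma=M^{-1}p,\qquad \dot p_k=\tfrac12(M^{-1}p)^T(\partial_kM)(M^{-1}p).
\end{equation}
We move the end point of a segment by setting $\gamma^\eta(t)=\gamma(t)+t\eta$. For $|\eta|\le 8R$ this curve stays in $B$. Finally, if $H$ is a symmetric $C^1$ field and $\gamma,\tilde\gamma$ are curves in $B$ with Euclidean speed at most $C\ell$, where $\ell\le5R$, then
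\begin{equation}\label{eq:lip}
|\En_H(\gamma)-\En_H(\tilde\gamma)|\le C\ell\,\|H\|_{C^1(B)}\|\gamma-\tilde\gamma\|_{C^1}.
\end{equation}

\begin{lemma}\label{lem:ode}
With $M,x,y$ as above, put $\delta=\|M-G\|_{C^1(B)}$ and $\ell=|x-y|$. Let $\gamma$ be an $M$-segment from $x$ to $y$ and $\gamma_0$ a $G$-segment from $x$ to a point of $B_{4R}$, with momenta $p$ and $p_0$. For $t\in\{0,1\}$ and $|\eta|\le 8R$,
\begin{gather}
\|\gamma-\gamma_0\|_{C^1}+\|p-p_0\|_\infty\le C\big(|\gamma(t)-\gamma_0(t)|+|p(t)-p_0(t)|+\delta\ell\big),\label{eq:gronwall}\\
\En_G(\gamma^\eta)\le\En_G(\gamma)+p(1)\cdot\eta+C\big(\delta\ell|\eta|+|\eta|^2\big).\label{eq:shift}
\end{gather}
\end{lemma}

\begin{proof}
For the metric $G$, the right-hand side of (\ref{eq:ode}) is $C$-Lipschitz in $(\gamma,p)$ on the relevant bounded set. Along $(\gamma,p)$ it differs from the right-hand side for $M$ by at most $C\delta\ell$. Gr\"onwall's inequality gives (\ref{eq:gronwall}).

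By (\ref{eq:ode}), the gradient of $\eta\mapsto\En_M(\gamma^\eta)$ at $0$ is $\int_0^1(p+t\dot p)\dif t=p(1)$. The gradient of $\eta\mapsto\En_{M-G}(\gamma^\eta)$ at $0$ has norm at most $C\delta\ell$, and the Hessian of $\eta\mapsto\En_G(\gamma^\eta)$ is bounded by $C$. This gives (\ref{eq:shift}).
\end{proof}

\textbf{The spread of segments.} All our bounds are expressed through the following quantity.

\begin{definition}
Let $x\ne y$ be points of $B_R$ and $\ell=|x-y|$. For $0\le s\le\frac12$ the \emph{spread} of $G$ is
\[
\theta(s)=\theta(x,y;s)=\frac1\ell\diam\big\{\dot\gamma(0):\gamma\text{ is a $G$-segment from $x$ to a point of }B(y,s\ell)\big\}.
\]
For $s>\frac12$ we put $\theta(s)=\theta(\frac12)$.
\end{definition}

The spread is nondecreasing in $s$ and upper semicontinuous. By (\ref{eq:gronwall}) with $M=G$ and $t=0$, any two $G$-segments from $x$ to points of $B(y,s\ell)$, $s\le\frac12$, satisfy
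\begin{equation}\label{eq:spread}
\|\gamma_1-\gamma_0\|_{C^1}+|p_1(1)-p_0(1)|\le C\ell\,\theta(s).
\end{equation}
Near the cut locus $\theta(s)$ can be much larger than $s$, but part (iii) below says that on average it is not. The reason is the semiconcavity of the squared distance \cite{CS04}. Semiconcavity plays a similar role in the $L^1$ error estimates of Lin and Tadmor \cite{LT01} for Hamilton--Jacobi equations.

\begin{lemma}\label{lem:spread}
There is a constant $\ell_0>0$ such that for all $s>0$:
\begin{enumerate}
\item[(i)] $c\min(s,1)\le\theta(x,y;s)\le C$;
\item[(ii)] $\theta(x,y;s)\le Cs$ if $|x-y|\le\ell_0$;
\item[(iii)] $\int_U\theta(x,y;s)\dif y\le Cs\,a^{d-1}$ for every ball $U\subseteq B_R$ of radius $a$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume $s\le\frac12$. The upper bound in (i) follows from $|\dot\gamma|\le C\ell$. The lower bound follows from (\ref{eq:spread}) for two segments whose end points are $s\ell$ apart.

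For (ii), let $\omega$ be the difference of two segments ending in $B(y,s\ell)$. The geodesic equation is quadratic in the velocity and $\omega(0)=0$, so $\|\ddot\omega\|_\infty\le C\ell\|\dot\omega\|_\infty$. Since also $\|\dot\omega-\omega(1)\|_\infty\le\|\ddot\omega\|_\infty$, for small $\ell$ we get $\|\dot\omega\|_\infty\le2|\omega(1)|\le4s\ell$.

For (iii), let $u=\frac12\rho_G(x,\cdot)^2$. If $p$ is the momentum of a segment ending at $y$, then (\ref{eq:shift}) with $M=G$ gives
\begin{equation}\label{eq:semiconcave}
u(y')\le u(y)+p(1)\cdot(y'-y)+C_0|y'-y|^2,\qquad y,y'\in B_{4R}.
\end{equation}
So the $C$-Lipschitz function $w=C_0|\cdot|^2-u$ is convex on $B_{4R}$, and $\zeta=2C_0y-p(1)$ is a subgradient at $y$. Put $r=2Rs\le R$ and fix $y\in B_R$. The function $\tilde w=w-w(y)-\zeta\cdot(\cdot-y)$ is nonnegative and convex, so its value at a point of $B(y,2r)$ is at most its average over the ball of radius $r$ about that point. For any subgradient $\zeta'$ of $w$ at a point of $B(y,r)$ we therefore have
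\[
r|\zeta'-\zeta|\le\max_{B(y,2r)}\tilde w\le3^d\avg_{B(y,3r)}\tilde w=\frac{3^d}2\avg_{|\eta|\le3r}\big(w(y+\eta)+w(y-\eta)-2w(y)\big).
\]
Call the last average $A(y)$. As $s\ell\le r$, inequality (\ref{eq:gronwall}) with $t=1$ gives $\ell\,\theta(x,y;s)\le Cr+CA(y)/r$. Using (ii) when $\ell\le\ell_0$, we obtain $\theta(x,y;s)\le Cr+CA(y)/r$ for all $y$. Now let $F(y)=w(y+\eta)-w(y)$. Then $|F|\le C|\eta|$, and the symmetric difference of $U$ and $U-\eta$ has volume at most $Ca^{d-1}|\eta|$. Hence
\[
\int_U\big(w(y+\eta)+w(y-\eta)-2w(y)\big)\dif y=\int_UF-\int_{U-\eta}F\le Ca^{d-1}|\eta|^2 .
\]
So $\int_UA\le Ca^{d-1}r^2$, and (iii) follows because $a\le R$.
\end{proof}

\section{Stochastic Riemannian distances}\label{sec:stoch}

We allow degenerate sample metrics, so the generating map need not be an immersion.

\begin{definition}
A \emph{random metric} is a random positive semidefinite $C^1$ matrix field $M$ on $\RR^d$ whose \emph{expected metric} $G=\E(M)$ is a smooth Riemannian metric. Its \emph{relative distance error} at $x\neq y$ is
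\[
e(x,y)=\frac{\rho_G(x,y)-\E(\rho_M(x,y))}{\rho_G(x,y)} .
\]
\end{definition}

The distance $\rho_M$ is measurable, being an infimum over countably many curves. Let $\rho_F(x,y)=\inf_\gamma\E(\Len_M(\gamma))$ be the Finsler distance of \cite{PEEH23}, and let $\gamma_0$ be a $G$-segment from $x$ to $y$. Then
\begin{equation}\label{eq:chain}
\E(\rho_M)\le\rho_F\le\E(\Len_M(\gamma_0))\le\Len_G(\gamma_0)=\rho_G,
\end{equation}
where the last inequality is Jensen's. The bound (\ref{eq:EH}) concerns the last gap in this chain, while $e$ measures the whole chain. The hypotheses behind (\ref{eq:EH}) do not even make $e$ tend to zero.

\begin{example}\label{ex:strips}
Let $\psi$ be the $\mathbb Z^2$-periodic extension of a nonzero smooth function supported in $(\frac12,1)^2$. Put $f_i(z)=10^{-i}\psi(10^iz+U_i)$, with $U_i$ independent and uniform on $[0,1]^2$, and $M=\frac1n\sum_{i\le n}\nabla f_i\nabla f_i^T$. The gradients are uniformly bounded and $G$ is a fixed positive definite matrix, so (\ref{eq:EH}) holds for every smooth immersed curve. But $\nabla f_i$ vanishes on horizontal strips of width $10^{-i}/2$, each of which contains such a strip for $f_{i+1}$. Hence $M$ vanishes on a horizontal line within distance $1$ of the first axis. For $x=(0,0)$ and $y=(a,0)$, the distance $\rho_M(x,y)$ is thus bounded independently of $a$ and $n$, whereas $\rho_G(x,y)$ is proportional to $a$. For a large fixed $a$ we get $e(x,y)\ge\frac12$ for all $n$.
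\end{example}

\subsection{Expected distance versus the expected metric}

The example shows that the oscillation of $M-G$ must be controlled. One derivative turns out to be enough. We first estimate the error made by linearizing the distance in the metric.

\begin{proposition}\label{prop:linear}
Let $M=G+H$ be a deterministic positive semidefinite $C^1$ field and $\delta=\|H\|_{C^1(B)}$. Let $\gamma_0$ be a $G$-segment between points $x\ne y$ of $B_R$, and put
\[
\Rem=\rho_G(x,y)+\frac{\En_H(\gamma_0)}{\rho_G(x,y)}-\rho_M(x,y).
\]
Then $0\le\Rem\le C\ell\,\delta\,\theta(C\delta)$, where $\ell=|x-y|$.
\end{proposition}

\begin{proof}
Since $\En_G(\gamma_0)=\frac12\rho_G^2$, we have
\begin{equation}\label{eq:identity}
\rho_G\Rem=\big(\En_M(\gamma_0)-\tfrac12\rho_M^2\big)+\tfrac12(\rho_G-\rho_M)^2,
\end{equation}
and both terms are nonnegative. If $\delta$ exceeds a small constant $\delta_0$, the claim follows from $\Rem\le C\ell(1+\delta)$ and Lemma~\ref{lem:spread}(i). So let $0<\delta\le\delta_0$, the case $\delta=0$ being trivial. Then $G/2\le M\le2G$ on $B$ and $|\rho_G-\rho_M|\le C\delta\ell$. By Lemma~\ref{lem:spread}(i) it remains to bound the first term of (\ref{eq:identity}) by $C\ell^2\delta\,\theta(C\delta)$.

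Let $\gamma$ be an $M$-segment from $x$ to $y$, and put $D=|p(1)-p_0(1)|$. By (\ref{eq:lip}) and (\ref{eq:gronwall}),
\begin{equation}\label{eq:twogaps}
\big(\En_G(\gamma)-\En_G(\gamma_0)\big)+\big(\En_M(\gamma_0)-\En_M(\gamma)\big)=\En_H(\gamma_0)-\En_H(\gamma)\le C_1\delta\ell(D+\delta\ell).
\end{equation}
Both brackets on the left are nonnegative, and the second is the term we have to bound. Put $s=2C_1\delta$, which is at most $\frac12$ if $\delta_0$ is small. It suffices to show that $D\le C\ell\,\theta(s)$.

Assume $D>0$, let $\eta=s\ell\,(p_0(1)-p(1))/D$, and let $\gamma_1$ be a $G$-segment from $x$ to $y+\eta$. Two applications of (\ref{eq:shift}) give
\begin{align*}
\En_G(\gamma_1)&\le\En_G(\gamma^\eta)\le\En_G(\gamma)+p(1)\cdot\eta+C\delta^2\ell^2,\\
\En_G(\gamma_0)&\le\En_G(\gamma_1^{-\eta})\le\En_G(\gamma_1)-p_1(1)\cdot\eta+C\delta^2\ell^2 .
\end{align*}
Adding these and using (\ref{eq:twogaps}),
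\[
(p_1(1)-p(1))\cdot\eta\le\En_G(\gamma)-\En_G(\gamma_0)+C\delta^2\ell^2\le\tfrac12s\ell D+C\delta^2\ell^2 .
\]
By the choice of $\eta$, the left-hand side is at least $s\ell\,(D-|p_1(1)-p_0(1)|)$. Thus $D\le2|p_1(1)-p_0(1)|+C\delta\ell\le C\ell\,\theta(s)$, by (\ref{eq:spread}) and Lemma~\ref{lem:spread}(i).
\end{proof}

\begin{proposition}\label{prop:general}
Let $M$ be a random metric whose expected metric $G$ satisfies (\ref{eq:bounds}), and suppose that $\delta=\|M-G\|_{C^1(B)}$ is integrable. For all $x\ne y$ in $B_R$ and every ball $U\subseteq B_R$ of radius $a$,
\[
0\le e(x,y)\le C\,\E\big(\delta\,\theta(x,y;C\delta)\big),\qquad \int_Ue(x,y)\dif y\le Ca^{d-1}\,\E(\delta^2).
\]
\end{proposition}

\begin{proof}
The variable $\En_{M-G}(\gamma_0)$ has mean zero, so $e=\E(\Rem)/\rho_G$. Proposition~\ref{prop:linear} gives the first claim. The second follows from it by Tonelli's theorem and Lemma~\ref{lem:spread}(iii).
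\end{proof}

No independence has been used so far. In particular, Proposition~\ref{prop:general} also applies to models with correlated output coordinates.

\section{Expected distance in high codimension}\label{sec:rates}

Let $f_1,f_2,\ldots:\RR^d\to\RR$ be independent random fields with smooth sample paths. We normalize as in \cite{EH19}. The map $n^{-1/2}(f_1,\dots,f_n)$ induces the random metric $M_n$, where
\[
M_n=\frac1n\sum_{i=1}^n\nabla f_i\nabla f_i^T,\qquad G_n=\E(M_n),\qquad H_n=M_n-G_n .
\]
Let $e_n$ be the relative distance error of $M_n$ and $\theta_n$ the spread of $G_n$. Throughout this section we assume:
\begin{itemize}
\item[(A1)] $\sup_i\sup_{z\in K}\E|\partial^\alpha f_i(z)|^k<\infty$ for all compact $K$, all multi-indices $\alpha\ne0$ and all $k\ge1$.
\item[(A2)] There is $b>0$ such that $G_n\ge b^2\Id$ on $\RR^d$ for all $n$.
\end{itemize}
These are the moment and nondegeneracy conditions of \cite{EH19}, with the first extended to higher derivatives. Lower bounds need some actual noise, and for them we add:
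\begin{itemize}
\item[(A3)] $f_i=\mu_i+\xi_i$, where the $\mu_i$ are smooth and deterministic, the $\xi_i$ are identically distributed, and the law of $\xi_1$ has full support in $C^2(K)$ for every closed ball $K$.
\end{itemize}
From now on constants may depend on $R$ and on the law of the sequence $(f_i)$, but not on $n$.

\subsection{Fluctuations of the metric}

\begin{lemma}\label{lem:moments}
For every closed ball $K$ and all $k,q\ge1$, the quantities $\E\|\nabla f_i\|_{C^k(K)}^q$, $\|G_n\|_{C^k(K)}$ and $\E\|\sqrt nH_n\|^q_{C^k(K)}$ are bounded uniformly in $i$ and $n$.
\end{lemma}

\begin{proof}
We may take $q>\max(d,2)$. The Sobolev inequality
\[
\|h\|_{C^k(K)}^q\le C\sum_{|\alpha|\le k+1}\int_K|\partial^\alpha h|^q
\]
and (A1) bound the first quantity. This allows differentiation under the expectation and bounds the second. Each entry of $\partial^\alpha H_n(z)$ is then an average of $n$ independent centered variables with bounded $q$-th moments. The Marcinkiewicz--Zygmund inequality gives $\E|\partial^\alpha H_n(z)|^q\le Cn^{-q/2}$ uniformly on $K$, and the Sobolev inequality bounds the third.
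\end{proof}

In particular the $G_n$ satisfy (\ref{eq:bounds}) with common constants. The next lemma says that under (A3) the noise tells any two segments apart, in proportion to their separation.

\begin{lemma}\label{lem:anti}
Assume (A3).
\begin{enumerate}
\item[(i)] If $z\in B$ and $v^TG_n(z)v=1$, then $\E|v^TH_n(z)v|\ge c/\sqrt n$.
\item[(ii)] If $\gamma_0,\gamma_1$ are $G_n$-segments from $x\in B_R$ to points of $B_{2R}$ at Euclidean distance at least $\ell_0/2$ from $x$, then
\[
\E|\En_{H_n}(\gamma_1)-\En_{H_n}(\gamma_0)|\ge\frac c{\sqrt n}\,|\dot\gamma_1(0)-\dot\gamma_0(0)| .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Put $Q_\gamma(f)=\frac12\int_0^1((f\circ\gamma)')^2\dif t$, and assume $\gamma_0\ne\gamma_1$ in (ii). In the two cases consider the quadratic forms
\[
Q(f)=(\nabla f(z)\cdot v)^2\qquad\text{and}\qquad Q(f)=\frac{Q_{\gamma_1}(f)-Q_{\gamma_0}(f)}{|\dot\gamma_1(0)-\dot\gamma_0(0)|}
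\]
on $C^2(B)$. By (\ref{eq:lip}) and (\ref{eq:gronwall}), all of them satisfy $|Q(f)|\le C\|\nabla f\|^2_{C^1(B)}$. We must show that $S=n^{-1/2}\sum_{i\le n}(Q(f_i)-\E Q(f_i))$ has $\E|S|\ge c$. We have $\E(S^4)\le C$, and $\E|S|\ge\E(S^2)^{3/2}/\E(S^4)^{1/2}$ by H\"older's inequality. So it is enough to prove that $\var Q(f_i)\ge c$, uniformly in $i$ and $Q$.

We claim that every sequence of such forms has a subsequence converging pointwise on $C^2(B)$ to a nonzero form $Q_\infty$. In case (i) this is clear, as $|v|\asymp1$. In case (ii), by Lemma~\ref{lem:moments} and the Arzel\`a--Ascoli theorem, we may assume that the metrics converge smoothly on compact sets to a metric $G$, and that the curves converge in $C^1$ to $G$-segments $\gamma_0,\gamma_1$. These are embedded arcs with a common starting point.

If the limits $\gamma_0,\gamma_1$ differ, then so do their images, since both have constant speed. A suitable function supported near a point that lies on only one of them has $Q_\infty(f)\ne0$.

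If the limits agree, we may assume that the normalized differences of initial velocities converge to a unit vector. The normalized differences of the curves then converge in $C^1$ to a Jacobi field $J$ along $\gamma_0$ with $J(0)=0$ and $|\dot J(0)|=1$, and
\[
Q_\infty(f)=\int_0^1(f\circ\gamma_0)'\,(\nabla f(\gamma_0)\cdot J)'\dif t .
\]
Suppose that $J(t_0)$ and $\dot\gamma_0(t_0)$ are linearly independent for some $t_0\in(0,1)$. For a nonzero smooth $\beta$ supported close to $t_0$ we can prescribe both $f\circ\gamma_0=\beta$ and $\nabla f(\gamma_0)\cdot J=\beta$, and then $Q_\infty(f)>0$. Otherwise $J$ is a tangential Jacobi field, so $J=\lambda t\dot\gamma_0$ with $\lambda\ne0$, and a function with $f(\gamma_0(t))=t$ has $Q_\infty(f)=\lambda$. This proves the claim.

Now suppose that $\var Q_k(f_{i_k})\to0$ along some sequence. The derivatives of $\mu_i-\mu_1$ are the means of those of $f_i-f_1$, so they are locally bounded uniformly in $i$. Passing to a subsequence, $\mu_{i_k}-\mu_{i_k}(0)\to\mu$ in $C^2(B)$ and $Q_k\to Q_\infty\ne0$. The forms are uniformly bounded and unaffected by additive constants, so $Q_k(\mu_{i_k}+\xi)\to Q_\infty(\mu+\xi)$ for every $\xi\in C^2(B)$. Fatou's lemma, applied to the squared difference for two independent copies of $\xi_1$, shows that $Q_\infty(\mu+\xi_1)$ is almost surely constant. By continuity and full support, $Q_\infty$ is constant and hence zero. This is a contradiction.
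\end{proof}

\subsection{Expected distance between points}

\begin{theorem}\label{thm:main}
Assume (A1) and (A2), and fix $R\ge1$ and $q>0$. There is a constant $C$ such that for all $n\ge1$, all $x\ne y$ in $B_R$ and every ball $U\subseteq B_R$ of radius $a$,
\begin{gather}
0\le e_n(x,y)\le\frac C{\sqrt n}\,\sup_{\lambda\ge1}\lambda^{-q}\,\theta_n\Big(x,y;\frac\lambda{\sqrt n}\Big),\label{eq:upper}\\
\avg_{y\in U}e_n(x,y)\le C\min\Big(\frac1{\sqrt n},\frac1{na}\Big).\label{eq:average}
\end{gather}
If (A3) holds as well, there is $c\in(0,\frac12]$ such that for the same $n,x,y$,
\begin{equation}\label{eq:lower}
e_n(x,y)\ge\frac cn\qquad\text{and}\qquad e_n(x,y)\ge\frac c{\sqrt n}\,\theta_n\Big(x,y;\frac c{\sqrt n}\Big).
\end{equation}
\end{theorem}

\begin{proof}
Let $\delta=\|H_n\|_{C^1(B)}$ and $\lambda_*=\max(1,C\sqrt n\,\delta)$, where $C\ge1$ is the constant of Proposition~\ref{prop:general}. Then
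\[
\delta\,\theta_n(C\delta)\le\frac{\lambda_*^{q+1}}{\sqrt n}\,\sup_{\lambda\ge1}\lambda^{-q}\theta_n(\lambda/\sqrt n),
\]
and $\E(\lambda_*^{q+1})$ is bounded by Lemma~\ref{lem:moments}. This gives (\ref{eq:upper}). In (\ref{eq:average}), the first bound follows from $\theta_n\le C$, and the second from Proposition~\ref{prop:general} and $\E(\delta^2)\le C/n$.

Now assume (A3), and let $\gamma_0$ be a $G_n$-segment from $x$ to $y$. For $z,v$ as in Lemma~\ref{lem:anti}(i), put $w=(v^TM_n(z)v)^{1/2}$, so that $\E(w^2)=1$. By the Cauchy--Schwarz inequality,
\[
\frac cn\le\big(\E|w^2-1|\big)^2\le\E\big((w+1)^2\big)\,\E\big((w-1)^2\big)\le8\,(1-\E(w)).
\]
Integrating along $\gamma_0$ and using (\ref{eq:chain}) gives $e_n\ge c/n$. If $\ell=|x-y|\le\ell_0$, the second bound in (\ref{eq:lower}) follows from this and Lemma~\ref{lem:spread}(ii).

Let $\ell>\ell_0$, so that $\ell\asymp1$. Put $s=\varepsilon/\sqrt n$ with $\varepsilon\le\frac12$ to be chosen; the constants below do not depend on $\varepsilon$. There is a $G_n$-segment $\gamma_1$ from $x$ to a point $y+\eta$ with $|\eta|\le s\ell$ and $|\dot\gamma_1(0)-\dot\gamma_0(0)|\ge\ell\,\theta_n(s)/3$. The curve $\tilde\gamma=\gamma_1^{-\eta}$ joins $x$ to $y$. By (\ref{eq:shift}), (\ref{eq:semiconcave}), (\ref{eq:spread}) and Lemma~\ref{lem:spread}(i),
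\[
\En_{G_n}(\tilde\gamma)-\En_{G_n}(\gamma_0)\le(p_0(1)-p_1(1))\cdot\eta+C|\eta|^2\le Cs\,\theta_n(s).
\]
Let $X=\En_{H_n}(\gamma_0)-\En_{H_n}(\tilde\gamma)$. Both $\En_{M_n}(\gamma_0)$ and $\En_{M_n}(\tilde\gamma)$ are at least $\frac12\rho_{M_n}^2$, so (\ref{eq:identity}) gives
\[
\rho_{G_n}\Rem\ge\big(\En_{M_n}(\gamma_0)-\En_{M_n}(\tilde\gamma)\big)_+\ge X_+-Cs\,\theta_n(s).
\]
The variable $X$ is centered, and $|\En_{H_n}(\tilde\gamma)-\En_{H_n}(\gamma_1)|\le Cs\delta$ by (\ref{eq:lip}). Lemma~\ref{lem:anti}(ii) therefore gives $\E(X_+)=\frac12\E|X|\ge c_1\theta_n(s)/\sqrt n-C/n$. Taking expectations,
\[
\rho_{G_n}^2\,e_n\ge(c_1-C\varepsilon)\frac{\theta_n(s)}{\sqrt n}-\frac Cn .
\]
Choose $\varepsilon$ with $C\varepsilon\le c_1/2$. Then $\theta_n(s)/\sqrt n\le C(e_n+1/n)\le Ce_n$.
\end{proof}

\subsection{Rates on and off the cut locus}

Theorem~\ref{thm:main} reduces the rate of convergence to deterministic geometry. For instance, if $\theta_n(s)\asymp s^\alpha$ for $0<s\le\frac12$, uniformly in $n$, then $e_n\asymp n^{-(1+\alpha)/2}$ under (A3). For a fixed expected metric we obtain a classification, in which no rate lies strictly between $n^{-1}$ and $n^{-2/3}$.

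\begin{proposition}\label{prop:pair}
Assume (A1)--(A3) and that $G_n=G$ for all $n$, as is the case for identically distributed $f_i$. Fix $x\ne y$.
\begin{enumerate}
\item[(i)] If $y\notin\Cut(x)$, then $e_n(x,y)\asymp n^{-1}$.
\item[(ii)] If at least two segments join $x$ to $y$, then $e_n(x,y)\asymp n^{-1/2}$.
\item[(iii)] In the remaining case, $e_n(x,y)\ge cn^{-2/3}$ and $e_n(x,y)=o(n^{-1/2})$.
\end{enumerate}
Here the constants depend on $x$ and $y$.
\end{proposition}

\begin{proof}
We use Theorem~\ref{thm:main} with $q=1$. In (i) we have $\theta(s)\le Cs$, and in (ii) we have $\theta(0)>0$. In (iii) the segment $\gamma_0$ is unique, so $\theta(s)\to0$ as $s\to0$ and $e_n=o(n^{-1/2})$. It remains to show that $\theta(s)\ge cs^{1/3}$ for small $s$. We quantify the Jacobi field argument used in \cite{CMS01} to show that the squared distance is not semiconvex at a cut point.

There is a nonzero Jacobi field $J$ along $\gamma_0$ vanishing at both ends. Put $F(\tau,\eta)=\En_G((\gamma_0+\tau J)^\eta)$ and $u=\frac12\rho_G(x,\cdot)^2$. The function $F(\cdot,0)$ has a minimum with vanishing second derivative at $0$, so $F(\tau,0)=u(y)+O(\tau^4)$. By the second variation formula, $m=\partial_\tau\nabla_\eta F(0,0)$ equals $G(y)\dot J(1)\ne0$. Taylor's formula gives
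\[
u(y+\eta)+u(y-\eta)\le F(-\tau,\eta)+F(\tau,-\eta)\le2u(y)-2\tau\,m\cdot\eta+C(\tau^4+|\eta|^2).
\]
Take $\eta=s\ell\,m/|m|$ and let $\tau$ be a small multiple of $s^{1/3}$. For small $s$ this yields $2u(y)-u(y+\eta)-u(y-\eta)\ge cs^{4/3}$. On the other hand, (\ref{eq:semiconcave}) at the points $y\pm\eta$, together with (\ref{eq:spread}) and Lemma~\ref{lem:spread}(i), bounds the same expression by $Cs\,\theta(s)$.
\end{proof}

For the worst end point there are only two possible rates. Here we let the expected metric vary with $n$. By Lemma~\ref{lem:moments}, pointwise convergence of $G_n$ implies smooth convergence on compact sets.

\begin{proposition}\label{prop:worst}
Assume (A1)--(A3) and that $G_n\to G$ pointwise. Fix $x$ and let $\Cut(x)$ be its cut locus for $G$. For every sufficiently large $R$,
\[
\sup_{y\in B_R\setminus\{x\}}e_n(x,y)\asymp
\begin{cases}n^{-1}&\text{if }\Cut(x)=\emptyset,\\ n^{-1/2}&\text{if }\Cut(x)\ne\emptyset.\end{cases}
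\]
\end{proposition}

\begin{proof}
Let $\exp_x$ be the exponential map of $G$. If $\Cut(x)$ is empty, $\exp_x$ is a diffeomorphism. The exponential maps of $G_n$ converge to it in $C^1$ on any ball, so they are uniformly bi-Lipschitz there for large $n$. Hence $\theta_n(s)\le Cs$, and Theorem~\ref{thm:main} gives the claim.

Let $\Cut(x)\neq\emptyset$, which forces $d\ge2$. Only the lower bound needs proof. Choose $v_*$ such that the geodesic $\exp_x(tv_*)$, $0\le t\le1$, is not a segment. Let $U$ be a ball centered at $x$, so large that all $G$-segments from $x$ to $\partial U$ have $|\dot\gamma(0)|>|v_*|+1$, and let $B_R\supseteq U$. Suppose that $\sqrt n\sup_{y\in U}e_n(x,y)\to0$ along a subsequence. By (\ref{eq:lower}), $\sup_{y\in U}\theta_n(x,y;c/\sqrt n)\to0$ along it.

Cover $U$ by the interiors of $B(x,1/n)$ and of the balls $B(y,c|x-y|/\sqrt n)$, $y\in U\setminus\{x\}$. To each ball attach the initial velocity of a $G_n$-segment from $x$ to its center, and combine these vectors with a partition of unity. This gives continuous maps $\sigma_n:U\to\RR^d$ such that $\sigma_n(y)$ is within $o(1)$ of the initial velocity of any $G_n$-segment from $x$ to $y$, uniformly in $y$. Consequently, whenever $(y_n,\sigma_n(y_n))\to(y,v)$, the vector $v$ is the initial velocity of a $G$-segment from $x$ to $y$.

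By compactness, for large $n$ the map $\sigma_n$ omits $v_*$ on $U$, and $|\sigma_n|>|v_*|$ on $\partial U$. So $\sigma_n:\partial U\to\RR^d\setminus\{0\}$ has degree $0$. Next consider the homotopy $t^{-1}(\exp_x(t\sigma_n(y))-x)$ on $\partial U$, which extends continuously to $t=0$ with value $\sigma_n(y)$. A nonconstant segment does not return to its starting point, so by compactness again the homotopy has no zero for $0\le t\le1$ and large $n$. At $t=1$ it is uniformly close to $y-x$. Hence the degree is $1$, a contradiction.
\end{proof}

\begin{remark}\label{rem:finsler}
Passing to the Finsler distance does not improve the slow rates. With $w$ as in the proof of Theorem~\ref{thm:main},
\[
1-\E(w)=\tfrac12\E\big((w-1)^2\big)\le\tfrac12\E\big((w^2-1)^2\big)\le C/n .
\]
For $x,y\in B_R$, the part in $B$ of any curve from $x$ to $y$ has $G_n$-length at least $\rho_{G_n}(x,y)$. So $\rho_F\ge(1-C/n)\rho_{G_n}$. Whenever $ne_n\to\infty$, the distances $\rho_F$ and $\rho_{G_n}$ thus exceed $\E(\rho_{M_n})$ by asymptotically the same amount.
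\end{remark}

\subsection{The exact error in the limit}

We now find the constant in the averaged rate $1/n$. For this we need the model to have a limit:
\begin{itemize}
\item[(A4)] $G_n$ and the covariance function of $\sqrt nH_n$ converge pointwise.
\end{itemize}
This holds for identically distributed $f_i$, and by Lemma~\ref{lem:moments} it always holds along a subsequence. Let $G=\lim G_n$. Lyapunov's central limit theorem gives convergence of the finite-dimensional distributions of $\sqrt nH_n$, and Lemma~\ref{lem:moments} gives tightness. So $\sqrt nH_n$ converges in law, in $C^k$ on every ball and for every $k$, to a smooth centered Gaussian field $W$ of symmetric bilinear forms.

Fix $x$. In this subsection all geometric notions refer to $G$, including the volume $\vol$ and the Hausdorff measure $\Haus^{d-1}$. Integrals along segments are with respect to arc length, and $T$ denotes the unit tangent. For a symmetric field $h$ and a normal vector field $V$ along a segment $\gamma$, let
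\[
\Lambda_h(V)=\int_\gamma\Big(\tfrac12(\nabla_Vh)(T,T)+h(T,\nabla_TV)\Big),\qquad
I(V,V)=\int_\gamma\Big(|\nabla_TV|_G^2-\langle\mathrm{Rm}(V,T)T,V\rangle_G\Big),
\]
so that $I$ is the index form. For $y\notin\Cut(x)\cup\{x\}$, reached by the segment $\gamma$, define
\begin{equation}\label{eq:kreg}
\kreg(y)=\frac18\int_\gamma\E\big(W(T,T)^2\big)+\frac12\,\E\Big(\sup_V\frac{\Lambda_W(V)^2}{I(V,V)}\Big).
\end{equation}
The supremum is over nonzero normal $C^1$ fields vanishing at both ends, and is read as $0$ if $d=1$. For a cleave point $y$, reached by segments $\gamma_1,\gamma_2$ with unit tangents $T_1,T_2$ at $y$, define
\begin{equation}\label{eq:kcut}
\kcut(y)=\frac1{8\,|T_1-T_2|_G}\,\var\Big(\int_{\gamma_1}W(T,T)-\int_{\gamma_2}W(T,T)\Big).
\end{equation}
By Proposition~\ref{prop:cleave}, this defines $\kcut$ at $\Haus^{d-1}$-almost every point of $\Cut(x)$.

\begin{theorem}\label{thm:limit}
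Assume (A1), (A2) and (A4), and put $\Delta_n(y)=\rho_{G_n}(x,y)-\E(\rho_{M_n}(x,y))$. Then $n\Delta_n(y)\to\kreg(y)$ for every $y\notin\Cut(x)\cup\{x\}$. For every continuous $\varphi$ with compact support,
\[
\lim_{n\to\infty}n\int\varphi\,\Delta_n\dif\vol=\int\varphi\,\kreg\dif\vol+\int_{\Cut(x)}\varphi\,\kcut\dif\Haus^{d-1},
\]
and both integrals on the right converge absolutely.
\end{theorem}

\begin{proof}
Choose $R$ so that the interior of $B_R$ contains $x$, $y$ and the support of $\varphi$.

\emph{Step 1: smooth functionals.} Let $\Psi$ be a measurable functional of the metric with $|\Psi(M)|\le C(1+\|M\|_{C^0(B)})$. Suppose that on a $C^5(B)$-neighborhood of $G$ it depends only on $M|_B$ and is of class $C^2$. We claim that
\begin{equation}\label{eq:delta}
n\big(\Psi(G_n)-\E\Psi(M_n)\big)\to-\tfrac12\,\E\big(\Psi''(G)[W,W]\big).
\end{equation}
Indeed, for large $n$ the variable $Z_n=n(\Psi(M_n)-\Psi(G_n)-\Psi'(G_n)[H_n])$ satisfies $|Z_n|\le Cn\|H_n\|_{C^5(B)}^2$. This follows from Taylor's formula when $H_n$ is small and from the growth bound otherwise. So $Z_n$ is uniformly integrable. It converges in law to $\frac12\Psi''(G)[W,W]$, and $\Psi'(G_n)[H_n]$ has mean zero. This proves (\ref{eq:delta}).

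\emph{Step 2: branches of the distance.} Let $y_0\ne x$ be a point outside $\Cut(x)$ or a cleave point. The solution of (\ref{eq:ode}) is a $C^4$ function of the initial velocity and of the metric $M\in C^5(B)$. By the implicit function theorem, each of the one or two segments to $y_0$ extends to a locally unique $C^4$ family of $M$-geodesics from $x$ to $y$, for $(M,y)$ near $(G,y_0)$. Denote their lengths by $D_j(M,y)$. As $(M,y)\to(G,y_0)$, the $M$-segments from $x$ to $y$ can accumulate only at $G$-segments from $x$ to $y_0$. By local uniqueness they eventually belong to these families. Hence $\rho_M(x,y)=\min_jD_j(M,y)$ near $(G,y_0)$.

\emph{Step 3: one branch.} Let $y\notin\Cut(x)\cup\{x\}$, write $D=D_1(\cdot,y)$, and let $\gamma_\varepsilon$ be the geodesic of the family for the metric $G+\varepsilon h$. We reparametrize $\gamma_\varepsilon$ so that its variation field $V$ at $\varepsilon=0$ is normal. Since $\gamma_\varepsilon$ is critical for length,
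\[
\frac{\mathrm d}{\mathrm d\varepsilon}D(G+\varepsilon h)=\frac12\int\frac{h(\dot\gamma_\varepsilon,\dot\gamma_\varepsilon)}{|\dot\gamma_\varepsilon|_{G+\varepsilon h}}\dif t,
\qquad\text{so}\qquad
D''(G)[h,h]=-\frac14\int_\gamma h(T,T)^2+\Lambda_h(V).
\]
Differentiating the criticality condition in $\varepsilon$ gives $I(V,\cdot)=-\Lambda_h$ on normal fields vanishing at both ends. The form $I$ is positive definite on these fields, so the Cauchy--Schwarz inequality gives
\[
-\Lambda_h(V)=I(V,V)=\sup_{V'}\frac{\Lambda_h(V')^2}{I(V',V')} .
\]
Thus $-\frac12\E(D''(G)[W,W])=\kreg(y)$, and (\ref{eq:delta}) proves the first assertion. Applying (\ref{eq:delta}) to
\[
\Psi(M)=\int\varphi(y)\,\rho_M(x,y)\dif\vol(y)
\]
proves the second assertion for $\varphi$ supported close to such a point.

\emph{Step 4: two branches.} Let $\varphi$ be smooth and supported close to a cleave point, and put $S=D_1-D_2$. Then
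\[
\Psi(M)=\int\varphi D_2\dif\vol+\int_{\{S(M,\cdot)<0\}}\varphi S\dif\vol .
\]
The gradient of $S(G,\cdot)$ is $T_1-T_2\ne0$. So $\{S(M,\cdot)=0\}$ is locally a graph that depends on $M$ in a $C^4$ manner, and for $M=G$ it coincides with $\Cut(x)$. In particular $\Psi$ is $C^2$ near $G$. Its first derivative has no boundary term, because $S$ vanishes on the boundary. In the direction $h$, the boundary of $\{S<0\}$ moves outward with normal velocity $-S'[h]/|T_1-T_2|_G$. Therefore
\[
\Psi''(G)[h,h]=\int_{\{S<0\}}\!\varphi D_1''[h,h]\dif\vol+\int_{\{S>0\}}\!\varphi D_2''[h,h]\dif\vol-\int_{\{S=0\}}\!\varphi\,\frac{S'[h]^2}{|T_1-T_2|_G}\dif\Haus^{d-1}.
\]
Since $S'[h]=\frac12\big(\int_{\gamma_1}h(T,T)-\int_{\gamma_2}h(T,T)\big)$, the second assertion for this $\varphi$ follows from (\ref{eq:delta}) and Step~3.

\emph{Step 5: the remaining points carry no mass.} Consider the nonnegative measures $\nu_n=n\Delta_n\vol$ on the interior of $B_R$. Since $\Delta_n(y)\le C|x-y|\,e_n(x,y)$, the bound (\ref{eq:average}) gives
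\[
\nu_n(B(z,a))\le Ca^{d-1},\qquad \nu_n(B(x,a))\le Ca^d,
\]
uniformly in $n$, for balls contained in $B_R$. So the sequence is vaguely precompact, and any limit point $\nu$ satisfies the same bounds on open balls. Hence $\nu$ gives no mass to $\{x\}$ or to any $\Haus^{d-1}$-null set. By Proposition~\ref{prop:cleave}, $\nu$ is carried by the points treated in Steps~3 and~4. Near each of them it equals $\kreg\vol+\kcut\Haus^{d-1}|_{\Cut(x)}$. This measure is therefore locally finite and is the only limit point of $\nu_n$.
\end{proof}

\begin{remark}
The first term of (\ref{eq:kreg}) is the fixed-curve correction of \cite[Prop.~4.3]{EH19}. The second is the gain from bending the curve, a curved and anisotropic version of the velocity shift in \cite{RMS93}. The term (\ref{eq:kcut}) is the gain from switching between two routes. It is missed if one integrates the pointwise limit, and under (A3) it is strictly positive, by the last paragraph of the proof of Lemma~\ref{lem:anti} applied to $Q_{\gamma_1}-Q_{\gamma_2}$. For a fixed metric, terms carried by the cleave points are known from stochastic calculus \cite{BL97} and from the asymptotics of intrinsic means \cite{QYY26}.
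\end{remark}

\section{Gaussian processes}\label{sec:gp}

We apply the results to the Gaussian process latent variable model \cite{L05}, the main example of \cite{EH19,PEEH23}.

\subsection{Definitions}

Fix latent points $z_1,\dots,z_N\in\RR^d$, a noise variance $\sigma_1^2>0$ and the radial basis function kernel $K(z,z')=\sigma_0^2\exp(-|z-z'|^2/(2l^2))$ with $\sigma_0,l>0$. Put
\[
k(z)=(K(z_j,z))_{j}\in\RR^N,\qquad P=(K(z_j,z_{j'}))_{j,j'}+\sigma_1^2\Id .
\]
Let $Y_i\in\RR^N$ list the $i$-th coordinates of the $N$ observations. The posterior coordinates are $f_i=\mu_i+\xi_i$, where $\mu_i=Y_i^TP^{-1}k$ and the $\xi_i$ are independent centered Gaussian fields with kernel $K(z,z')-k(z)^TP^{-1}k(z')$; see \cite{RW06}. With $S_n=\frac1n\sum_{i\le n}Y_iY_i^T$ and $J_k$ the Jacobian of $k$, differentiating the kernel gives
\begin{equation}\label{eq:gplvm}
G_n=\frac{\sigma_0^2}{l^2}\Id+J_k^TP^{-1}(S_n-P)P^{-1}J_k .
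\end{equation}

\subsection{Distances in the latent variable model}

Far from the data, (\ref{eq:gplvm}) is almost Euclidean. We can therefore use a rigidity theorem of Guillarmou, Mazzucchelli and Tzou \cite[Thm.~1.1]{GMT19}. The special case we need is this: a smooth metric $G$ on $\RR^d$ without conjugate points is flat if the entries of $G-\Id$ are Schwartz functions.

\begin{proposition}\label{prop:gp}
If the data are bounded, $\sup_i|Y_i|<\infty$, then (A1)--(A3) hold. If moreover $S_n$ converges, then (A4) holds. In that case, unless $G=\lim G_n$ is flat, for every sufficiently large $R$,
\[
\avg_{x,y\in B_R}e_n(x,y)\asymp\frac1n\qquad\text{and}\qquad\sup_{x\ne y\in B_R}e_n(x,y)\asymp\frac1{\sqrt n}.
\]
\end{proposition}

\begin{proof}
The prior process can be written as
\[
\sigma_0\,e^{-|z|^2/(2l^2)}\sum_\alpha\zeta_\alpha\frac{z^\alpha}{l^{|\alpha|}\sqrt{\alpha!}}
\]
with independent standard normal $\zeta_\alpha$. Almost surely the series converges with all derivatives on compact sets. Polynomials are dense in $C^2$ on a ball, so the prior has full support there. The law of $\xi_1$ is the posterior for zero data, and it has a positive density, proportional to $\exp(-\sum_jf(z_j)^2/(2\sigma_1^2))$, with respect to the prior. This gives smooth sample paths and (A3).

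Condition (A1) follows from Gaussianity and the boundedness of the data. The matrix $G_n(z)$ dominates the covariance matrix of $\nabla\xi_1(z)$. The latter is continuous in $z$, positive definite by full support, and tends to $\sigma_0^2l^{-2}\Id$ at infinity. This gives (A2). Odd moments of $\xi_i$ vanish, so the covariance function of $\sqrt nH_n$ is an affine function of $S_n$, as is $G_n$. This gives (A4).

The average is of order $1/n$ by Theorem~\ref{thm:main}. The entries of $l^2\sigma_0^{-2}G-\Id$ are Schwartz functions by (\ref{eq:gplvm}). If $G$ is not flat, it therefore has conjugate points, and some $x$ has a nonempty cut locus. Proposition~\ref{prop:worst} bounds the supremum from below, and (\ref{eq:upper}) bounds it from above.
\end{proof}

\begin{example}
Let $d\ge2$, $N=1$ and $\lim S_n>P$. By (\ref{eq:gplvm}), $G$ is a multiple of the metric on the graph of a Gaussian bump, which has positive curvature at its top. A single observation can thus produce the worst-case rate $n^{-1/2}$. If instead $S_n\to P$, then $G$ is Euclidean, and Proposition~\ref{prop:worst} gives the rate $1/n$ for every $x$, uniformly in $y\in B_R$.
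\end{example}

\section{Concluding remarks}

The bound (\ref{eq:EH}) justifies the expected metric for measuring a given curve. Theorem~\ref{thm:main} justifies it for measuring distance, at the same rate on average, and shows at which pairs of points the rate is worse. These pairs can be recognized from the expected metric alone: one moves an end point by about $n^{-1/2}$ and observes how much the shortest curve changes. Theorem~\ref{thm:limit} gives the leading correction to averaged distances. Our smoothness assumption is stronger than that of \cite{EH19}, and Ex.~\ref{ex:strips} shows that some strengthening is unavoidable. The constants in Theorem~\ref{thm:main} depend on the size of the latent region, and we have not tried to optimize them.

\end{document}
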